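# The Cost of Mixing in the Cut-Matching Game

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that a cut player needs $\Theta(\log^2 n/\log\log n)$ rounds to force a mixing sequence of matchings in the cut-matching game. The previous lower bound was $\Omega(\log n)$. Ours extends to the congestion guaranteed by any lazy symmetric random walk on the matchings, however many rounds are played. Such walks therefore cannot give the $O(\log n)$ embedding of the complete graph that Khandekar, Rao and Vazirani asked about. Our matching player pairs nearby points on an arithmetic quotient of a product of hyperbolic planes.

We also show that the original cut player needs $\Omega(\log^2 n/(\log\log n)^4)$ rounds to build an expander at all. If arbitrary routings are allowed and the cut player's running time is not restricted, congestion $O(\log^{3/2} n)$ is attainable in $O(\log^2 n)$ rounds.

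**Keywords:** cut-matching game, mixing, multicommodity flow, lower bound, spectral gap

## 1. INTRODUCTION

Khandekar, Rao and Vazirani [9] showed how to assemble a multicommodity flow from a few single commodity flows. Their method is now described as a game. A cut player names a bisection, and a matching player, who stands for a max-flow computation, answers with a perfect matching across it. After $O(\log^2 n)$ rounds, a random walk along the matchings mixes, and its trajectories embed the complete graph. Variants of this walk underlie fast constructions of congestion approximators [12, 16].

The paper [9] ends by asking whether the approach can embed the complete graph with the optimal loss $O(\log n)$. Later progress concerned expansion. Khandekar, Khot, Orecchia and Vishnoi [8] forced constant expansion in $O(\log n)$ rounds. Orecchia, Schulman, Vazirani and Vishnoi [15] made the ratio of rounds to spectral gap $O(\log n)$. Sherman [19] proved that this ratio is $\Omega(\log n/\log\log n)$, and Spalding-Jamieson [20] recently matched his bound. For mixing, we know of no earlier lower bound above $\Omega(\log n)$.

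The analysis in [9] loses one logarithm to a random projection and another to the range of a potential function. We show that the matching player can impose both losses at once, up to a factor $\log\log n$. Figure 1 lists the results.

| Quantity | Earlier bound | This paper |
|---|---|---|
| Rounds to force mixing | $\Omega(\log n)$ | $\Theta(\log^2 n/\log\log n)$ |
| Cost of embedding the complete graph by a lazy symmetric walk, any number of rounds | $\Omega(\log n)$ | $\Theta(\log^2 n/\log\log n)$ |
| Rounds for the player of [9] to build an expander | $\Omega(\log n)$ | $\Omega(\log^2 n/(\log\log n)^4)$ |
| Cost of embedding the complete graph by any routing, polylogarithmically many rounds | $O(\log^2 n/\log\log n)$ [11, 20] | $O(\log^{3/2} n)$ |

**Figure 1:** Bounds for the game. Cost is defined in Section 2. Our upper bounds place no limit on the cut player's running time.

The lower bounds treat the max-flow routine as an adversary. They answer the question of [9] for routings by lazy symmetric walks, which is how that paper routes. They do not answer it for arbitrary routings, and the last row shows that the two versions differ.

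### 1.1 Origins of the method

The matching players of [15] and [19] place the vertices on a hypercube and on a sphere, and match nearby points. On a $d$-dimensional sphere, a walk along such matchings needs about $d$ steps to lose a constant fraction of its correlation with the starting point. Soon afterwards it has mixed.

We need a space in which bisections are just as cheap to match, but in which the walk has much further to go. Khot and Naor [10] used quotients of cubes and Euclidean spaces to remove all slowly varying functions while keeping most distances large. We take such a quotient in negative curvature, where the required spectral gap comes from automorphic forms.

We control the walk by the forward and backward martingale decomposition used by Naor, Peres, Schramm and Sheffield [13]. The resulting inequality is a relative of Gao's union bound for products of projections [3].

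The factor $\log\log n$ in the upper bounds of the first two rows is the saving found by Spalding-Jamieson [20]. Section 4 proves the form we need, so that tightness can be checked here.

## 2. THE MIXING PROBLEM

Let $V$ have $n$ vertices, where $n$ is even and sufficiently large. Logarithms are natural. In round $t$ the cut player chooses a bisection of $V$, and the matching player chooses a perfect matching $M_t$ across it. Let $H$ be the multigraph formed by all the matchings. Its *expansion* is the minimum of $|E(U,\overline U)|/|U|$ over $0<|U|\le n/2$.

The *natural walk* makes one step per round. In step $t$ it crosses the incident edge of $M_t$ with probability $1/2$. Following [9], the sequence of matchings is *mixing* if this walk goes from every vertex to every vertex with probability at least $1/2n$.

We allow more general walks. For $0<\eta\le 1/2$, an *$\eta$-lazy step* assigns a number $p_e\ge0$ to each edge of $H$, with $\sum_{e\ni x}p_e\le1-\eta$ at every vertex $x$. A particle at either end of $e$ crosses it with probability $p_e$, and stays in place with the remaining probability. An *$\eta$-lazy walk* is any finite sequence of such steps. It may be chosen after the game and may reuse edges in any order.

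Start one particle at each vertex. The *load* of an edge is the expected number of crossings, which is twice the sum of its $p_e$ over all steps. The *cost* of a walk, or of any flow in $H$, is
$$\kappa=\sum_t\ \max_{e\in M_t}\mathrm{load}(e).$$
This is the guarantee that the game provides. If each matching embeds in a graph $G$ with congestion $1/\alpha$, then the flow embeds with congestion at most $\kappa/\alpha$. The natural walk is $1/2$-lazy, and its cost is the number of rounds.

Our main result is the following.

**THEOREM 2.1.** *There are sets $B(x)\subseteq V$ of size at most $n^{11/12}$, and a deterministic matching player, with the following property. Against any cut player and after any number of rounds, every $\eta$-lazy walk of cost $\kappa$, started at a uniformly random vertex $x$, ends outside $B(x)$ with probability*
$$O\!\left(\frac{\kappa\log\log n}{\eta\log^2 n}\right).$$

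A walk that goes between every pair with probability at least $1/2n$ ends outside $B(x)$ with probability at least $1/3$. Its cost is therefore $\Omega(\eta\log^2 n/\log\log n)$. This gives the lower bound in the next theorem.

**THEOREM 2.2.** *The least number of rounds in which a cut player with unrestricted computation can force a mixing sequence is $\Theta(\log^2 n/\log\log n)$.*

## 3. THE MATCHING PLAYER

Before the game, the matching player gives each vertex a position in a compact manifold $X$. It answers every bisection with the following procedure.

> **NEARESTPAIRS$(U,W)$:** While both sets are nonempty, match a closest pair $u\in U$, $w\in W$, and remove both vertices.

We now describe the geometry. Let $\mathbb D$ be the hyperbolic plane of curvature $-1$ in the unit disc model, with distance $\rho$. Give $Y=\mathbb D^d$ the product Riemannian metric, and define
$$\Psi(y,z)=\sum_{i=1}^d 2\log\cosh\frac{\rho(y_i,z_i)}2 .$$

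We use three elementary properties of $\Psi$. First, let $\Phi(y)=(y_i^k/\sqrt k)_{i\le d,\,k\ge1}$, regarded as a point of a real Hilbert space. The identity
$$\cosh^2\frac{\rho(u,w)}2=\frac{|1-u\bar w|^2}{(1-|u|^2)(1-|w|^2)}$$
and the power series of the logarithm give
$$\Psi(y,z)=\|\Phi(y)-\Phi(z)\|^2. \tag{1}$$
Second, $\log\cosh t\le t^2/2$ gives
$$\Psi(y,z)\le \mathrm{dist}(y,z)^2/4. \tag{2}$$
Third, $\int_0^\infty 2\pi\sinh\rho\,\cosh^{-4}(\rho/2)\,d\rho=4\pi$ gives
$$\int_Y e^{-2\Psi(y,z)}\,dz=(4\pi)^d. \tag{3}$$

The manifold will be $X=\Gamma\backslash Y$, where $\Gamma\subset\mathrm{PSL}_2(\mathbb R)^d$ is discrete and acts freely. This action preserves $\Psi$. For two points of $X$, we define $\Psi$ as the minimum over their lifts to $Y$. We identify vertices with their positions, write $|e|$ for the distance between the ends of an edge, and put
$$\delta=d^{-1/2},\qquad R=\tfrac18 d\log d,\qquad B(x)=\{y\in V:\Psi(x,y)\le R\}.$$

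The plan is to show that the matched edges have length about $\delta$, and that $\Psi$ grows by only about $\delta^2$ per step. The walk then needs about $R/\delta^2=dR$ steps to leave $B(x)$. The next three lemmas make this precise. Below, $\|\cdot\|_m$ is the $L_m$ norm of a random variable.

**LEMMA 3.1.** *For every sufficiently large integer $n$ there are $d=\Theta(\log n/\log\log n)$, a manifold $X$ as above, and positions for $n$ vertices such that:*

*(a) for every integer $k\ge0$, if all distances between $U,W\subseteq V$ exceed $(4k+8)\delta$, then $\min(|U|,|W|)\le2^{-k}n$;*

*(b) if $|U|\le n/2$, then at least $1.6|U|$ vertices lie within distance $12\delta$ of $U$;*

*(c) $|B(x)|\le n^{11/12}$ for every $x$.*

**LEMMA 3.2.** *For all $U,W\subseteq V$ and $m\ge2$, the pairs $M$ chosen by* NEARESTPAIRS *satisfy*
$$\Big(\frac1n\sum_{e\in M}|e|^m\Big)^{1/m}=O(m\delta).$$

**LEMMA 3.3.** *Let the $n$ vertices of a multigraph have arbitrary positions in $X$. Suppose that an $\eta$-lazy walk starts at a uniformly random vertex $x$ and ends at $y$. Then*
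$$\mathbb E\,\Psi(x,y)\le\frac1{4\eta n}\sum_e\mathrm{load}(e)\,|e|^2 .$$
*For the natural walk along $M_1,\dots,M_t$ and every $m\ge2$,*
$$\big\|\sqrt{\Psi(x,y)}\big\|_m^2\le\frac m4\sum_{s\le t}\Big(\frac2n\sum_{e\in M_s}|e|^m\Big)^{2/m}.$$

These lemmas imply Theorem 2.1. By Lemma 3.2, each matching has $\sum_{e\in M_t}|e|^2=O(n/d)$. Lemma 3.3 then gives $\mathbb E\,\Psi(x,y)=O(\kappa/\eta d)$. By Markov's inequality, $y\notin B(x)$ with probability $O(\kappa/\eta dR)$. Finally, $dR=\Theta(\log^2 n/\log\log n)$.

### 3.1 Placing the vertices

We use the following published results from number theory.

**THEOREM 3.4.** *Let $F$ be a totally real number field of degree $d$ and discriminant $D_F$. Let $\mathcal Q$ be a quaternion division algebra over $F$ that is split at every real place. Let $\mathcal O$ be a maximal order, and let $\mathcal O^1$ be its group of elements of reduced norm one. This group acts on $Y$ through the $d$ real embeddings.*

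*(i) The quotient $\mathcal O^1\backslash Y$ is compact and has volume*
$$2\pi^{-d}\zeta_F(2)\,D_F^{3/2}\prod_{\mathfrak p}(N\mathfrak p-1),$$
*where the product is over the primes at which $\mathcal Q$ ramifies.*

*(ii) Let $\Gamma\subseteq\mathcal O^1$ be a congruence subgroup. Every nonconstant joint eigenfunction of the $d$ coordinate Laplacians on $\Gamma\backslash Y$ has all $d$ eigenvalues at least $3/16$.*

Part (i) is in [21, Chapters 38–39]. Part (ii) combines the Jacquet–Langlands correspondence [6] with the bound of Gelbart and Jacquet [4]; see also the introduction of [7].

Part (ii) bounds every coordinate at once. The Laplacian of the quotient is the sum of the coordinate Laplacians, so its spectral gap is at least $3d/16$. For a product of $d$ copies of a fixed surface, the gap would not grow with $d$.

**PROOF OF LEMMA 3.1.** Let $d$ be the largest integer for which $q=2d+1$ is prime and $d^{8d}\le n$. The prime number theorem gives $n\le d^{9d}$ for large $n$.

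*The manifold.* Take $F=\mathbb Q(\cos(2\pi/q))$, which has degree $d$ and discriminant $q^{d-1}$. Let $\mathcal Q$ be ramified at exactly two places, a prime above 2 and a prime above 3. Such a division algebra exists because the number of prescribed places is even and positive. Put
$$\Gamma=\{\gamma\in\mathcal O^1:\gamma-1\in3\mathcal O\},\qquad X=\Gamma\backslash Y.$$
The index of $\Gamma$ is at most $|\mathcal O/3\mathcal O|=3^{4d}$. The norms of the two primes have product at most $6^d$, and $1\le\zeta_F(2)\le\zeta(2)^d$. Theorem 3.4(i) therefore gives $\log\mathrm{vol}\,X=\frac32d\log d+O(d)$. For large $d$,
$$d^{1.4d}\le\mathrm{vol}\,X\le d^{1.6d}. \tag{4}$$

Let $\gamma=1+3\beta\in\Gamma$ with $\beta\ne0$. Its reduced trace satisfies
$$2-\mathrm{trd}\,\gamma=\mathrm{nrd}(\gamma-1)=9\,\mathrm{nrd}\,\beta.$$
Since $\mathcal Q$ is a division algebra, $\mathrm{nrd}\,\beta$ is a nonzero algebraic integer. One of its conjugates has absolute value at least 1. In that coordinate $\gamma$ has trace at least 7 in absolute value, so it moves every point by at least $2\,\mathrm{arccosh}(7/2)>3$. Thus $\Gamma$ acts freely, and balls of radius 1 in $Y$ map injectively to $X$.

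*The positions.* Let $\mu$ be the volume on $X$, normalized to total mass 1. Take a maximal $\delta$-separated set and its Voronoi cells. Each cell has diameter at most $2\delta$ and contains a ball of radius $\delta/2$. That ball contains a product of $d$ discs of radius $1/2d$, so its volume is at least $(\pi/4d^2)^d$. With $N=d^{4d}$, inequality (4) shows that each cell has measure at least $1/N$. In particular, there are at most $N$ cells.

Call two cells adjacent if their closures meet, and process a rooted spanning tree of the cells from the leaves upward. Cut what remains of the current cell into pieces of measure $1/n$. If the last piece is incomplete, complete it with mass from the parent cell. A cell lends less than $N/n\le1/N$ in total, so it has enough to lend. What remains at the root has measure a multiple of $1/n$.

This partitions $X$ into $n$ pieces, each of measure $1/n$ and diameter at most $4\delta$. Place one vertex in each piece.

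*Parts (a) and (b).* We use the argument of Gromov and Milman [5]. For $A\subseteq X$, let $A^+$ be its open $4\delta$-neighborhood. Put $a=\mu(A)$ and $b=1-\mu(A^+)$. The function
$$f=\max\{0,\,1-\mathrm{dist}(\cdot,A)/4\delta\}$$
has variance at least $ab$, and $\int|\nabla f|^2d\mu\le(1-a-b)d/16$. The spectral gap $3d/16$ gives $3ab\le1-a-b$, or equivalently
$$(1-a)(1-b)\ge4ab.$$
Thus passing from $A$ to $A^+$ multiplies the ratio $\mu/(1-\mu)$ by at least 4.

Repeating this $k$ times shows that sets $A,A'$ at distance at least $4k\delta$ satisfy $\mu(A)\mu(A')\le4^{-k}$. Apply this to the unions of the pieces of $U$ and of $W$ to obtain (a).

If $A$ is the union of the pieces of $U$ and $a\le1/2$, then $\mu(A^+)\ge4a/(1+3a)\ge1.6a$. Every piece meeting $A^+$ has its vertex within $12\delta$ of $U$. This proves (b).

*Part (c).* Fix a lift $\tilde x$ of $x$. By (1), $\sqrt\Psi$ is a metric on $Y$. By (2), every point in the piece of a vertex of $B(x)$ has a lift $z$ with
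$$\Psi(\tilde x,z)\le(\sqrt R+2\delta)^2\le2R.$$
By (3), the set of such $z$ has volume at most $e^{4R}(4\pi)^d\le d^{0.6d}$. Now (4) gives $|B(x)|/n\le d^{-0.8d}\le n^{-1/12}$. □

### 3.2 Analysis of NEARESTPAIRS

**PROOF OF LEMMA 3.2.** Consider the first time that the procedure chooses a pair at distance greater than $(4k+8)\delta$. All remaining pairs are then at least that far apart. By Lemma 3.1(a), one of the two remaining sets has at most $2^{-k}n$ vertices. So at most $2^{-k}n$ edges of $M$ are longer than $(4k+8)\delta$. It follows that
$$\frac1n\sum_{e\in M}|e|^m\le(8\delta)^m+\sum_{k\ge0}2^{-k}\big((4k+12)\delta\big)^m\le(Cm\delta)^m$$
for an absolute constant $C$. □

### 3.3 Following the walk

**PROOF OF LEMMA 3.3.** Carry out each step in two stages. The particle first selects an incident edge $e$ with probability $p_e/(1-\eta)$, and selects none with the remaining probability. It then crosses the selected edge with probability $1-\eta$.

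Fix a shortest geodesic in $X$ for each edge, and a lift of each starting position. These choices lift the trajectory and all selected edges to $Y$.

Let $v_s$ be the difference of $\Phi$ along the lifted edge selected in step $s$, directed away from the particle's position before the step. Put $v_s=0$ if no edge is selected. Let $\chi_s$ indicate a crossing. By (1), the total displacement $D=\sum_s\chi_sv_s$ satisfies $\Psi(x,y)\le\|D\|^2$.

Let $v_s'$ be the same difference, directed away from the particle's position after the step. Thus $v'_s=-v_s$ after a crossing, and $v_s'=v_s$ otherwise. Define
$$A=\sum_s(\chi_s-1+\eta)v_s,\qquad A'=\sum_s(\chi_s-1+\eta)v'_s .$$
Checking the two values of $\chi_s$ gives
$$A-A'=2\eta D. \tag{5}$$

The terms of $A$ are martingale differences. The particle is uniformly distributed at all times, so (2) gives
$$\mathbb E\|A\|^2=\eta\sum_s\mathbb E\|\chi_sv_s\|^2\le\frac{\eta}{4n}\sum_e\mathrm{load}(e)|e|^2. \tag{6}$$

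We claim that $A'$ obeys the same bound. The start is uniform and $p_e$ is the same at both ends of $e$. Hence the record of positions and selected edges, read backward, has the law of the walk with its steps in reverse order.

The vector $A'$ is the vector $A$ of this reversed record, except that the record may be lifted from a different starting lift. Changing that lift moves all the lifted points by one element of $\Gamma$. This does not change the norm, because whenever $\sum_i c_i=0$,
$$\Big\|\sum_ic_i\Phi(y_i)\Big\|^2=-\frac12\sum_{i,j}c_ic_j\Psi(y_i,y_j).$$
So $\|A'\|$ has the law of $\|A\|$ for the reversed walk, which has the same loads. The first assertion follows from (5), (6) and the triangle inequality in $L_2$.

For the second assertion we use Rio's inequality [17]. It states that real martingale differences $\xi_s$ satisfy
$$\Big\|\sum_s\xi_s\Big\|_m^2\le(m-1)\sum_s\|\xi_s\|_m^2\qquad(m\ge2).$$
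It extends to vectors by taking inner products with an independent standard Gaussian vector.

In the natural walk $\eta=1/2$, so $D=A-A'$. The $s$th term of each sum has norm at most $|e|/4$, where $e$ is a uniformly random edge of $M_s$. Apply the inequality to the walk and to its reversal, and use the triangle inequality in $L_m$. □

### 3.4 Vertex expanders that mix slowly

The construction also has a consequence outside the game. Olesker-Taylor and Zanetti [14] showed that every graph of constant vertex expansion supports a symmetric Markov chain with mixing time $O(\log^2 n)$. Their exponent is optimal.

**COROLLARY 3.5.** *For every large $n$ there is an $n$-vertex graph in which each set $U$ with $|U|\le n/2$ has at least $0.6|U|$ outside neighbors, and on which every symmetric Markov chain has mixing time $\Omega(\log^2 n/\log\log n)$.*

**PROOF.** Join the vertices at distance at most $12\delta$. Lemma 3.1(b) gives the expansion.

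Suppose that a symmetric chain $P$ is within total variation distance $1/4$ of uniform after $t$ steps, from every start. Running $(I+P)/2$ for $10t$ steps makes at least $t$ steps of $P$, except with probability $e^{-3}$. This lazy walk therefore ends outside $B(x)$ with probability at least $1/2$. Its loads sum to at most $10tn$, so Lemma 3.3 gives $R/2=O(t\delta^2)$. □

## 4. THE CUT PLAYER

We now prove the upper bound in Theorem 2.2. The following lemma is a bisection form of the line embedding bound of [20]. The proof adapts the chaining idea of Arora, Rao and Vazirani [2].

**LEMMA 4.1.** *For any Euclidean vectors $v_1,\dots,v_n$ with sum zero, there is a bisection across which every perfect matching $M$ satisfies*
$$\sum_{(i,j)\in M}\|v_i-v_j\|^2=\Omega\!\left(\frac{\log\log n}{\log n}\right)\sum_i\|v_i\|^2 .$$

Let $P_i$ be the $i$th row of the product $\mathcal M_t\cdots\mathcal M_1$, where $\mathcal M_s$ averages along the edges of $M_s$. The cut player applies the lemma to $v_i=P_i-\mathbf1/n$.

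As shown in [9], the next matching lowers $\sum_i\|v_i\|^2$ by $\frac12\sum_{(i,j)\in M}\|v_i-v_j\|^2$. This potential starts at $n-1$, and the sequence is mixing once it is at most $1/4n^2$. So $O(\log^2 n/\log\log n)$ rounds suffice.

**PROOF OF LEMMA 4.1.** Let $x,y,z$ range over the vectors, with multiplicity, and normalize so that $\operatorname{avg}\|x\|^2=1$. Suppose that every bisection has a matching with total squared length at most $n\sigma^2$, where $0<\sigma^2\le(\log n)^{-3/4}$. It suffices to show that $\sigma^2=\Omega(\log\log n/\log n)$.

First bisect at a median $r$ of the norms. The matching shows that $\operatorname{avg}(\|x\|-r)^2\le\sigma^2$, and hence $|r-1|\le\sigma$. By Cauchy–Schwarz,
$$2=\operatorname{avg}\|x-y\|^2\le\operatorname{avg}\|x-y\|(\|x\|+\|y\|)\le2r\operatorname{avg}\|x-y\|+2\sqrt2\,\sigma .$$
Thus $\operatorname{avg}\|x-y\|\ge1/2$.

For $a>0$ define
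$$h_a(x)=\log\sum_y e^{-\|x-y\|^2/a^2}\in[0,\log n].$$
We will show, for a small absolute constant $c$, that
$$\operatorname{avg}h_{2a}-\operatorname{avg}h_a\ge\frac1{2048\sigma^2}\qquad\text{whenever }32\sigma^2\le a\le\frac c{\sqrt{\log n}}. \tag{7}$$
This range contains $\Omega(\log\log n)$ consecutive powers of two, so summing (7) proves the lemma.

Fix $a$. Let $b(x)$ be the mean of $y$ under weights proportional to $e^{-\|x-y\|^2/a^2}$. The entropy of these weights is $h_a(x)$ plus the weighted mean of $\|x-y\|^2/a^2$. It is at most $\log n$, so $\|b(x)-x\|\le a\sqrt{\log n}$.

Let $g$ be a standard Gaussian vector and $k=\lfloor a/32\sigma^2\rfloor$. Define
$$f_0(x)=h_a(x)+\frac{\langle g,b(x)\rangle}{2a},\qquad f_j(x)=\max_z\Big\{f_0(z)-\frac{k\|x-z\|^2}{ja^2}\Big\}\quad(1\le j\le k).$$

*The two ends.* Clearly $\mathbb Ef_0=h_a$. Jensen's inequality and $\|x-z\|^2+\|z-y\|^2\ge\|x-y\|^2/2$ give
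$$f_k(x)-\frac{\langle g,x\rangle}{2a}\le\log\sum_y\exp\Big(\frac{\langle g,y-x\rangle}{2a}-\frac{\|x-y\|^2}{2a^2}\Big).$$
Applying Jensen's inequality over $g$ yields $\mathbb Ef_k\le h_{2a}$.

*Each $f_j$ is spread out.* Let $G$ be the largest value of $|\langle g,u\rangle|$ over the unit vectors $u$ in the directions $b(z)-b(x)$. There are at most $n^2$ directions, so $\mathbb EG^2=O(\log n)$.

Comparing a maximizer $z$ in $f_j(x)$ with the choice $x$ gives
$$\frac{\|x-z\|^2}{a^2}\le\log n+G\Big(\frac{\|x-z\|}{2a}+\sqrt{\log n}\Big).$$
Hence $\|x-z\|/a=O(G+\sqrt{\log n})$. For $j=0$ take $z=x$.

As a function of $g$, the difference $f_j(x)-\langle g,x\rangle/2a$ has gradient $(b(z)-x)/2a$ almost everywhere. By the Gaussian Poincaré inequality, its variance is $O(\log n)$. Adding a constant to a centered Gaussian cannot lower its expected absolute value, so
$$\mathbb E|f_j(x)-f_j(y)|\ge\sqrt{\frac2\pi}\,\frac{\|x-y\|}{2a}-O(\sqrt{\log n}).$$
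For small $c$, averaging over pairs gives at least $1/8a$. Therefore
$$\mathbb E\operatorname{avg}|f_j-\operatorname{median}f_j|\ge1/16a.$$

*Each step gains.* Bisect at the median of $f_j$ and take the promised matching. If $x$ is in the lower half and is matched to $x'$, then
$$f_{j+1}(x)\ge f_j(x')-k\|x-x'\|^2/a^2 .$$
For $j=0$ this is immediate. For $j\ge1$ it follows from
$$\frac{\|x-z\|^2}{j+1}\le\frac{\|x'-z\|^2}{j}+\|x-x'\|^2.$$
On the upper half we use $f_{j+1}\ge f_j$. Summing gives
$$\mathbb E\operatorname{avg}(f_{j+1}-f_j)\ge\frac1{16a}-\frac{k\sigma^2}{a^2}\ge\frac1{32a}.$$
There are $k\ge a/64\sigma^2$ steps, which proves (7). □

## 5. THE RANDOM PROJECTION PLAYER

The cut player of [9] chooses a fresh uniformly random unit vector $r\perp\mathbf 1$ in each round. It takes $S$ to be the $n/2$ vertices with the smallest values of $u_x=\langle P_x,r\rangle$. One might hope that its matchings form an expander long before they mix. We show that they need not.

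**THEOREM 5.1.** *There are a constant $c>0$ and a matching player with the following property. After $T\le c\log^2 n/(\log\log n)^4$ rounds against the cut player of [9], the graph $H$ has expansion at most $(\log n)^{-3}$, with probability at least $1-(\log n)^{-3}$.*

**PROOF.** Apply Lemma 3.1 with $n/2$ vertices, and let $V$ consist of two copies $V_+,V_-$ of that set. Define $B(x)$ by positions as before, so that $|B(x)|\le2n^{11/12}$.

Given $S$, run NEARESTPAIRS within each copy. The same number of vertices is left over in each copy, on opposite sides of the bisection. Match these by a third call. The number of edges between the copies is then
$$\big|\,2|S\cap V_+|-n/2\,\big|. \tag{8}$$
We will bound its expectation in each round.

Fix any history of $t\le T$ rounds, and let $x_0,x_t$ be the ends of the natural walk from a uniform start. Lemmas 3.2 and 3.3 give
$$\big\|\sqrt{\Psi(x_0,x_t)}\big\|_m^2=O(m^3t/d).$$
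Take $m=20\log d$. For small $c$ this bound is at most $R/e$. Markov's inequality then gives
$$\Pr[\Psi(x_0,x_t)>R]\le e^{-m/2}=d^{-10}.$$

The row $P_x$ is the law of $x_0$ given $x_t=x$. Call $x$ *good* if $P_x$ puts at least half of its mass on $B(x)$. All but $2nd^{-10}$ vertices are good. For good $x$, the vector $w_x=P_x-\mathbf1/n$ satisfies
$$\|w_x\|^2\ge\frac1{4|B(x)|}-\frac1n\ge\frac{n^{-11/12}}9 .$$
Since the rows are nonnegative and sum to $\mathbf 1$,
$$\sum_{x,y}|\langle w_x,w_y\rangle|\le\sum_{x,y}\big(\langle P_x,P_y\rangle+1/n\big)=2n .$$

We have $u_x=\langle w_x,r\rangle$. If $w_x,w_y$ make angle $\theta$, the signs of $u_x,u_y$ have correlation $\frac2\pi\arcsin(\cos\theta)$. Its absolute value is at most $|\cos\theta|$. So for any fixed set $U$ of good vertices,
$$\mathbb E\Big(\sum_{x\in U}\operatorname{sign}u_x\Big)^2\le18n^{23/12}.$$

Let $Z=\{x:u_x<0\}$. In each copy,
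$$\mathbb E\big||Z\cap V_\pm|-n/4\big|=O(n^{23/24}+nd^{-10})=O(nd^{-10}).$$
One of $S,Z$ contains the other, so they differ in exactly $||Z|-n/2|$ vertices. Thus (8) has expectation $O(nd^{-10})$.

There are at most $d^2$ rounds. By Markov's inequality, with probability $1-O(d^{-4})$ at most $nd^{-4}$ edges of $H$ join the two copies. Since $d^{-4}=o((\log n)^{-3})$, the theorem follows. □

## 6. ROUTING WITHOUT A WALK

Theorem 2.1 does not extend to all flows in $H$.

**THEOREM 6.1.** *A cut player with unrestricted computation can force expansion $\Omega(T/\sqrt{\log n})$ in $T=O(\log^2 n)$ rounds. The graph $H$ then routes $1/n$ units between every pair of vertices at cost $O(\log^{3/2} n)$.*

The first assertion matches the lower bound $\Omega(\sqrt{\log n})$ of [15] on the ratio of rounds to expansion. The strategy is the matrix multiplicative weights method of [1, 15], restricted to matrices that satisfy the triangle inequalities.

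**PROOF.** For a matrix $Z$ put $d_Z(i,j)=Z_{ii}+Z_{jj}-2Z_{ij}$. Let $K$ be the convex set of positive semidefinite $Z$ with $Z\mathbf1=0$ and $\operatorname{tr}Z=1$ for which $d_Z$ satisfies the triangle inequality. Every $Z\in K$ has $\sum_{i<j}d_Z(i,j)=n$.

Let $\mathcal L_s$ be the Laplacian of $M_s$, and put $\theta=\sqrt{(\log n)/T}$. In round $t$, choose $Z_t\in K$ to minimize
$$\theta\sum_{s<t}\langle\mathcal L_s,Z\rangle+\operatorname{tr}(Z\log Z).$$

The rounding theorem of [2] gives a function $f:V\to\mathbb R$ with
$$|f_i-f_j|\le d_{Z_t}(i,j),\qquad \sum_{i<j}|f_i-f_j|=\Omega(n/\sqrt{\log n}).$$
Bisect at the median of $f$. Whichever matching is returned,
$$\langle\mathcal L_t,Z_t\rangle\ge\sum_i|f_i-\operatorname{median}f|=\Omega(1/\sqrt{\log n}).$$

On $K$, the function $\operatorname{tr}(Z\log Z)$ varies by at most $\log n$. It is 1-strongly convex in the trace norm, by the quantum Pinsker inequality. Each $\mathcal L_t$ has operator norm at most 2. The regret bound for following the regularized leader [18, Theorem 2.11] therefore gives
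$$\min_{Z\in K}\sum_t\langle\mathcal L_t,Z\rangle\ge\sum_t\langle\mathcal L_t,Z_t\rangle-\frac{\log n}{\theta}-4\theta T .$$
If $T$ is a sufficiently large constant times $\log^2 n$, the right side is $\Omega(T/\sqrt{\log n})$.

For $0<|U|\le n/2$, put $z=\mathbf1_U-(|U|/n)\mathbf1$. The matrix $zz^{\top}/\|z\|^2$ belongs to $K$, and its inner product with $\sum_t\mathcal L_t$ is at most $2|E(U,\overline U)|/|U|$. This proves the expansion bound.

By the theorem of Leighton and Rao [11], a graph of expansion $\phi$ routes $1/n$ units between every pair with congestion $O((\log n)/\phi)$. Multiplying by $T$ bounds the cost. □

## 7. CONCLUSIONS

We determined the number of rounds needed for mixing in the cut-matching game, up to a constant factor. No choice of bisections, and no reordering or reuse of the matchings in a lazy symmetric walk with constant laziness, improves the guarantee of [9] by more than a factor $O(\log\log n)$.

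For arbitrary routings, the question of [9] remains open. With polylogarithmically many rounds, the best cost lies between $\Omega(\log n)$ and $O(\log^{3/2} n)$. Lemma 3.3 relies on the symmetry of each step, whereas a general flow may keep choosing edges that point in one direction. A stronger lower bound would need a matching player that prevents many such paths from forming.
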